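\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\er}{\widehat{\mathcal{R}}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}

\title{Global Convergence, Implicit Bias and Generalization of Gauss--Newton Beyond the Kernel Regime}
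\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which solution does a second-order method select when the network learns features? We answer this question for the Gauss--Newton flow on smooth homogeneous semialgebraic networks of any depth and width, trained with the square loss. At initialization, we assume only zero output and a Jacobian of full row rank. For almost every label vector, the flow reaches zero loss from every initialization scale $\alpha$. As a function of $\log(1/\alpha)$, the trained parameter follows \emph{exactly} the gradient flow of half the squared Euclidean norm on the interpolation manifold, from the kernel interpolant to a KKT point of minimum-norm interpolation. For matrix factorization the limit has minimum nuclear norm, a property that was conjectured for gradient flow and is false there. For wide two-layer networks, the variation norm approaches its global minimum. We also show that scheduled damping acts exactly as weight decay. This gives finite-time bounds for a stochastic Gauss--Newton method on deep ReLU networks with any batch size, the minimax rate for low-rank regression, and a dimension-free risk bound for two-layer networks.
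\end{abstract}

\section{Introduction}
An overparameterized network can fit its data in many ways, and the optimizer decides which fit is returned. For the Gauss--Newton (GN) method, this choice is understood mainly when the network stays close to its linearization. In that regime, \citet{cayci2025} proved finite-time optimization and stability bounds for stochastic Gauss--Newton (SGN), with a generalization bound that requires a lower bound on the tangent kernel over the whole parameter set. Away from that regime, even the existence of the GN trajectory is in question, since the Jacobian may lose rank in finite time \citep{arbel2023}. We address two problems.
\begin{itemize}
\item \textbf{Convergence:} \emph{Does Gauss--Newton fit the data when the features change substantially during training?}
\item \textbf{Generalization:} \emph{Which interpolant does it select, and how well does that interpolant predict?}
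\end{itemize}
For homogeneous networks, one identity governs both. Let $\hw(\alpha)$ be the limit of the GN flow from the initialization $\alpha\bar w$, and let $\Pi(w)$ be the projection onto the tangent space of the interpolation manifold. We prove that
\begin{equation}\label{eq:headline}
\frac{d\hw}{d\log(1/\alpha)}=-\Pi(\hw)\,\hw\qquad\text{for all }\alpha>0 .
\end{equation}
Thus shrinking the initialization performs norm minimization among interpolants. The identity also confines the rescaled trajectory to a compact subset of one level set of the network, where Sard's theorem excludes any loss of rank.

\subsection{Main Contributions}
\paragraph{\textbullet\ Global convergence at every scale.} For almost all labels, the GN flow exists for all times and its loss decays as $e^{-2t}$ (Theorem~\ref{thm:main}). The only requirement on the size of the network is that the initial Jacobian have full row rank. Nothing is assumed along the trajectory.

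\paragraph{\textbullet\ The exact implicit bias.} Equation~\eqref{eq:headline} describes the whole transition from the kernel regime ($\alpha\to\infty$) to the feature learning regime ($\alpha\to0$), at finite width and any depth. The limit as $\alpha\to0$ is a KKT point of minimum-norm interpolation. It is a global minimizer for matrix factorization (Theorem~\ref{thm:matrix}), and it is asymptotically optimal for wide two-layer networks (Theorem~\ref{thm:wide}).

\paragraph{\textbullet\ Finite-time bounds for SGN.} After a rescaling, a damped mini-batch step on the unregularized risk is a step on the risk with weight decay (Lemma~\ref{lem:identity}). We deduce explicit bounds for an incremental SGN method on deep ReLU networks. They allow any batch size, use no projection, and need a number of steps polynomial in $\log(1/\alpha)$ (Theorem~\ref{thm:sgn}).

\paragraph{\textbullet\ Generalization through feature learning.} From vanishing initialization, GN learns a $d\times d$ matrix of rank $r$ from $\cO(rd)$ samples, while its kernel limit needs $\Omega(d^2)$. With damping it attains the minimax rate for this problem, and a dimension-free excess risk for wide two-layer networks (Corollaries~\ref{cor:lowrank} and~\ref{cor:wide}).

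\subsection{Related Works}
\paragraph{Convergence of GN.} Global guarantees near initialization were obtained by \citet{zhang2019}, \citet{cai2019} and \citet{cayci2024,cayci2025}. See also \citet{riedl2026} for Newton's method at infinite width, and \citet{zheng2026} for a Riemannian framework. The closest work is \citet{arbel2023}. It proves linear convergence in the mean-field scaling provided that the flow does not blow up, and it excludes blow-up when the initial residual is small. Theorem~\ref{thm:main} excludes blow-up for homogeneous networks with labels of any size. The use of Sard's theorem to globalize Newton-type methods goes back to \citet{smale1976} and \citet{chow1978}.

\paragraph{Generalization of GN.} Existing results concern linear or nearly linear parameterizations \citep{zhang2019,amari2021,cayci2025} and linear networks \citep{kerekes2021}. In the kernel regime, gradient methods already attain the optimal kernel rates \citep{zhou2026}. \citet{arbel2023} observed in experiments that GN generalizes well from a small initialization with small steps, and that it finds good features while the loss is still large. Theorem~\ref{thm:main} gives a mechanism for both observations.

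\paragraph{Implicit bias of gradient methods.} In classification, gradient flow on homogeneous networks is biased towards small norm \citep{lyu2020,chizat2020}. In regression there is no comparable general principle \citep{vardi2021}. In particular, the nuclear norm conjecture of \citet{gunasekar2017} was refuted by \citet{li2021}. Characterizations exist in special cases, such as diagonal networks \citep{woodworth2020} and orthogonal inputs \citep{boursier2022,town2026}. With \emph{explicit} weight decay, a late phase of norm minimization was established by \citet{lyu2024}. Assuming a nondegenerate manifold of minimizers, \citet{boursier2025} derived the vector field in \eqref{eq:headline} in the limit of vanishing weight decay. Here that vector field appears exactly and without a regularizer. For diagonal and matrix models it is the Physarum dynamics of \citet{straszak2016} and \citet{gao2021}.

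\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|v\|_H^2=v^\top Hv$. Parameters are always regarded as vectors. The pseudoinverse of $J$ is $J^+$, and $[n]=\{1,\dots,n\}$. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

\section{Problem Setup}
\subsection{Supervised Learning Problem}
We observe $(x_i,y_i)_{i\in[n]}$ and train a predictor $\varphi(x;w)$ with $w\in\bR^p$. Let $y=(y_i)_{i\in[n]}$ and $f(w)=(\varphi(x_i;w))_{i\in[n]}$, and let $J(w)\in\bR^{n\times p}$ have rows $\nabla\varphi(x_i;w)^\top$. Define
\[
\er(w)=\frac1{2n}\|f(w)-y\|^2,\qquad G(w)=\frac1nJ(w)^\top J(w),\qquad F_\gamma(w)=\er(w)+\frac\gamma2\|w\|^2 .
\]
The corresponding averages over a mini-batch $I\subset[n]$ are $\er_I$ and $G_I$. All algorithms below are run on $\er$. The regularized risk $F_\gamma$ appears only in their analysis.

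\subsection{Homogeneous Neural Networks}
\begin{assumption}[Homogeneity]\label{as:hom}
There is an integer $L\ge2$ and, for each $x$, a locally bounded Borel map $\nabla\varphi(x;\cdot)$ such that, for all $a>0$ and $w,v\in\bR^p$,
\begin{gather*}
\varphi(x;aw)=a^L\varphi(x;w),\qquad \nabla\varphi(x;aw)=a^{L-1}\nabla\varphi(x;w),\\
\varphi(x;w+v)-\varphi(x;w)=\int_0^1\langle\nabla\varphi(x;w+uv),v\rangle\,du .
\end{gather*}
\end{assumption}
This holds for bias-free ReLU networks of depth $L$, with $\nabla\varphi$ computed by backpropagation \citep{bolte2021}. Gradients of $\er$ and $F_\gamma$ are formed from $\nabla\varphi$ by the chain rule. Taking $v=w$ gives Euler's identity
\begin{equation}\label{eq:euler}
J(w)w=Lf(w).
\end{equation}
The continuous-time results also use smoothness.
\begin{assumption}[Smoothness]\label{as:smooth}
For each $x$, the function $\varphi(x;\cdot)$ is semialgebraic and differentiable, and its gradient $\nabla\varphi(x;\cdot)$ is locally Lipschitz.
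\end{assumption}
Examples include matrix and tensor factorizations, and deep fully connected or convolutional networks with activation $t^2$ or $(t)_+^2$. Another example is a deep ReLU network whose activation in layer $l$ is smoothed to $\frac12(t+(t^2+\delta^2\|w\|^{2l})^{1/2})$, for any $\delta>0$.

We initialize at $\alpha\bar w$, where $\bar w$ is fixed and $\alpha>0$ is the scale.
\begin{assumption}[Initialization]\label{as:init}
$f(\bar w)=0$ and $\rank J(\bar w)=n$.
\end{assumption}
Zero output is obtained from a zero last layer, as in \citet{arbel2023}, or from a mirrored initialization, as in \citet{cayci2025}. No bound on the singular values of $J(\bar w)$ is required.

Let $\cM=f^{-1}(y)$. We call $y$ \emph{regular} if $\rank J(w)=n$ for all $w\in\cM$. Under Assumption~\ref{as:smooth}, the other label vectors form a semialgebraic set of dimension less than $n$, by Sard's theorem (Appendix~\ref{app:tools}). Hence $y$ is almost surely regular whenever the labels have a density given the inputs. For regular $y$, the set $\cM$ is a closed $C^1$ manifold, and $\Pi(w)=I-J(w)^+J(w)$ is the orthogonal projection onto its tangent space at $w$.

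\section{Gauss--Newton for Empirical Risk Minimization}
The Gauss--Newton flow is
\begin{equation}\tag{GN}\label{eq:gn}
\dot w=J(w)^+\big(y-f(w)\big),\qquad w(0)=\alpha\bar w .
\end{equation}
Its damped and stochastic versions rest on the following identity.

\begin{lemma}[Rescaling]\label{lem:identity}
Let Assumption~\ref{as:hom} hold. For $a\in(0,1]$ and $\lambda>0$, put $c=(1-a^L)/L$ and $\rho=\lambda a^{2-2L}$. For every mini-batch $I$ and every $\theta$,
\begin{align}
a^{1-L}\nabla\er_I(a\theta)&=\nabla\er_I(\theta)-c\,G_I(\theta)\theta,\label{eq:id1}\\
\big(G_I(a\theta)+\lambda I\big)^{-1}\nabla\er_I(a\theta)&=a^{1-L}\Big[\big(G_I(\theta)+\rho I\big)^{-1}\big(\nabla\er_I(\theta)+c\rho\,\theta\big)-c\,\theta\Big].\label{eq:id2}
\end{align}
\end{lemma}
\begin{proof}
Let $J_I,f_I,y_I$ be the rows in $I$, evaluated at $\theta$. The left side of \eqref{eq:id1} is $J_I^\top(a^Lf_I-y_I)/|I|$, and \eqref{eq:euler} gives $G_I(\theta)\theta=LJ_I^\top f_I/|I|$. This proves \eqref{eq:id1}. For \eqref{eq:id2}, use $G_I(a\theta)=a^{2L-2}G_I(\theta)$ and $cG_I\theta=c(G_I+\rho I)\theta-c\rho\theta$.
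\end{proof}
A damped step at $w=a\theta$ therefore has two parts. One increases the scale $a$. The other is a damped step for $\theta$ on the risk with weight decay $c\rho$. To keep this weight decay equal to a given $\gamma>0$, let $\alpha\in(0,1)$ and $a_t=(1-(1-\alpha^L)e^{-t})^{1/L}$, and consider the Levenberg--Marquardt flow
\begin{equation}\tag{LM}\label{eq:lm}
\dot w=-\big(G(w)+\lambda_tI\big)^{-1}\nabla\er(w),\qquad \lambda_t=\frac{L\gamma\,a_t^{2L-2}}{1-a_t^L},\qquad w(0)=\alpha\bar w .
\end{equation}

\begin{proposition}[Damping acts as weight decay]\label{prop:lm}
Under Assumptions~\ref{as:hom} and~\ref{as:smooth}, for any $\bar w$ and $y$, the solution of \eqref{eq:lm} is $w(t)=a_t\theta(\log(a_t/\alpha))$, where
\begin{equation}\label{eq:lm-theta}
\theta'(s)=-\Big(\frac{1-\alpha^Le^{Ls}}{L}\,G(\theta)+\gamma I\Big)^{-1}\nabla F_\gamma(\theta),\qquad\theta(0)=\bar w,\qquad 0\le s\le\log\frac1\alpha .
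\end{equation}
It converges to $\hw_\gamma(\alpha):=\theta(\log(1/\alpha))$.
\end{proposition}
\begin{proof}
Along \eqref{eq:lm-theta} we have $(F_\gamma\circ\theta)'\le-\gamma\|\theta'\|^2$. So $\theta$ is bounded and exists on the whole closed interval. With $c=(1-a_t^L)/L$ we have $\dot a_t=ca_t^{1-L}$, so the stated curve satisfies $\dot w=ca_t^{1-L}(\theta+\theta')$. By \eqref{eq:id2} with $\rho=\gamma/c$, this is \eqref{eq:lm}. Finally, $a_t\to1$.
\end{proof}

For the stochastic method we accumulate mini-batch Gauss--Newton matrices, following \citet{bertsekas1996} and \citet{cayci2025}. Fix $\beta\in(0,1)$, a batch size $B\in[n]$ and a number of steps $K$. Put
\[
h=\beta^2,\qquad a_k=(1-h)^{K-k},\qquad c_k=(1-a_k^L)/L,\qquad \alpha=a_0 .
\]
Start from $w_0=\alpha\theta_0$, $H_0=\gamma I$ and $\zeta_0=0$. For $k\in[K]$, independently draw a uniform subset $I_k\subset[n]$ of size $B$ and a uniform $u_k\in[0,1]$, and set
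\begin{equation}\tag{SGN}\label{eq:sgn}
\begin{aligned}
w_k&=w_{k-1}-h\,a_kH_{k-1}^{-1}\zeta_{k-1},\qquad\qquad \widetilde w_k=u_kw_k+(1-u_k)\frac{w_{k-1}}{1-h},\\
H_k&=(1-\beta)H_{k-1}+\beta\big(c_ka_k^{2-2L}G_{I_k}(\widetilde w_k)+\gamma I\big),\\
\zeta_k&=(1-\beta)\zeta_{k-1}+\beta\,a_k^{1-L}\nabla\er_{I_k}(\widetilde w_k).
\end{aligned}
\end{equation}

\begin{remark}
Unlike the scheme of \citet{cayci2025}, \eqref{eq:sgn} uses forgetting, momentum and a warm-up, and it has no projection. Evaluation at a random point of the last step is a device from nonsmooth optimization \citep{zhang2020,cutkosky2023}. A different exchange between a schedule and weight decay, for scale-invariant networks, is due to \citet{liarora2020}.
\end{remark}

\section{Global Convergence and Implicit Bias}\label{sec:opt}
\subsection{The Gauss--Newton Flow at Every Scale}

\begin{theorem}[Global convergence and exact implicit bias]\label{thm:main}
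Let Assumptions~\ref{as:hom}--\ref{as:init} hold and let $y$ be regular.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha>0$, \eqref{eq:gn} has a unique solution on $[0,\infty)$. Its Jacobian always has rank $n$, its output is $f(w(t))=(1-e^{-t})y$, and it converges to a point $\hw(\alpha)\in\cM$.
\item The curve $\theta(s)=\hw(e^{-s})$, $s\in\bR$, is a gradient flow of $\frac12\|\cdot\|^2$ on $\cM$:
\begin{equation}\label{eq:norm-flow}
\theta'=-\Pi(\theta)\theta .
\end{equation}
In particular, $\|\hw(\alpha)\|$ is nondecreasing in $\alpha$. Moreover, for $t>0$,
\begin{equation}\label{eq:path}
w(t)=a\,\hw(\alpha/a),\qquad a=(1-e^{-t})^{1/L}.
\end{equation}
\item As $\alpha\to\infty$, at every $x$ with $\varphi(x;\bar w)=0$, the prediction $\varphi(x;\hw(\alpha))$ converges to the tangent kernel interpolant $\langle\nabla\varphi(x;\bar w),J(\bar w)^+y\rangle$.
\item As $\alpha\to0$, $\hw(\alpha)$ converges to a KKT point $w^\star$ of
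\[
\min\big\{\tfrac12\|w\|^2:\ f(w)=y\big\},
\]
and $\|\hw(\alpha)\|^2-\|w^\star\|^2=\cO(1/\log(1/\alpha))$.
\item For all $\alpha,\varepsilon>0$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the iteration $w_{k+1}=w_k+\eta J(w_k)^+(y-f(w_k))$ from $\alpha\bar w$ converges linearly to a point of $\cM$ within $\varepsilon$ of $\hw(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Finite scales]
Integrating \eqref{eq:norm-flow} gives, for all $\alpha<\alpha'$,
\[
\int_\alpha^{\alpha'}\|\Pi(\hw(a))\hw(a)\|^2\,\frac{da}a=\frac{\|\hw(\alpha')\|^2-\|\hw(\alpha)\|^2}2 .
\]
So a log-uniform scale in $[\alpha,\alpha']$ has mean squared KKT residual at most $\|\hw(\alpha')\|^2/(2\log(\alpha'/\alpha))$.
\end{remark}

\begin{remark}[Hidden learning]
Consider the times with $\alpha\ll a\ll1$ in \eqref{eq:path}. The output $a^Ly$ is then nearly zero, so the loss has barely moved. Yet the direction of $w(t)$ is already close to that of $w^\star$. Features are learned first, and the visible decrease of the loss is essentially a rescaling. This matches the hidden learning reported by \citet{arbel2023}.
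\end{remark}

\subsection{Analysis of the Flow}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{One curve for all scales.} On the open cone $\Omega=\{w:\rank J(w)=n\}$, the field $X(w)=J(w)^+y=J^\top(JJ^\top)^{-1}y$ is locally Lipschitz, and $X(aw)=a^{1-L}X(w)$. Let $W:[0,\tau^*)\to\Omega$ be the maximal solution of
\begin{equation}\label{eq:W}
W'=X(W),\qquad W(0)=\bar w .
\end{equation}
Since $JX=y$ and $f(\bar w)=0$, we have $f(W(\tau))=\tau y$.

\textbf{The norm flow.} For $e^{Ls}<\tau^*$, define $\theta(s)=e^{-s}W(e^{Ls})$. Then $f(\theta(s))=y$, so \eqref{eq:euler} gives $Ly=J(\theta)\theta$. Hence
\[
\theta'=-\theta+Le^{(L-1)s}X(e^s\theta)=-\theta+LJ(\theta)^+y=-\theta+J(\theta)^+J(\theta)\theta=-\Pi(\theta)\theta .
\]
In particular, $(\frac12\|\theta\|^2)'=-\|\theta'\|^2\le0$.

\textbf{No blow-up.} Regularity of $y$ and compactness give
\begin{equation}\label{eq:cond}
\inf\big\{\lambda_{\min}(J(\theta)J(\theta)^\top):\ \theta\in\cM,\ \|\theta\|\le R\big\}>0\qquad\text{for every }R .
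\end{equation}
Suppose that $\tau^*<\infty$. For $\tau\in[\tau^*/2,\tau^*)$, the points $\tau^{-1/L}W(\tau)$ lie in $\cM$ and have nonincreasing norm. By \eqref{eq:cond} and homogeneity, $\lambda_{\min}(JJ^\top)$ is bounded away from zero along $W$ on this interval. Thus $W'$ is bounded, and $W$ has a limit in $\Omega$ at $\tau^*$. This contradicts maximality, so $\tau^*=\infty$.

\textbf{Parts (i)--(iv).} Put $w(t)=\alpha W(\alpha^{-L}(1-e^{-t}))$. Then $f(w(t))=(1-e^{-t})y$ and $\dot w=e^{-t}X(w)=J(w)^+(y-f(w))$. This solves \eqref{eq:gn}, uniquely because the vector field is locally Lipschitz on $\Omega$. Its limit is $\hw(\alpha)=\alpha W(\alpha^{-L})=\theta(\log(1/\alpha))$, which proves (i) and (ii).

For (iii), write $\varphi(x;\hw(\alpha))=\varphi(x;W(\tau))/\tau$ with $\tau=\alpha^{-L}$, and let $\tau\to0$. For (iv), the curve $\theta$ is a bounded gradient trajectory on $\cM$ for $s\ge0$. By the \L{}ojasiewicz argument (Lemma~\ref{lem:loj}), it converges at the stated rate to a point with $\Pi(w^\star)w^\star=0$. This means $w^\star\in\operatorname{range}J(w^\star)^\top$, which is the KKT condition.

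\textbf{Part (v).} Choose a ball around $\hw(\alpha)$, contained in $\Omega$ and of radius less than $\varepsilon$, on which $\|J^+\|\le C$ and $J$ is $C$-Lipschitz. Let $e_k=f(w_k)-y$. For a step inside this ball with $\eta\le1$ and $C^3\|e_k\|\le1$,
\[
\|e_{k+1}\|\le(1-\eta)\|e_k\|+\tfrac12C^3\eta^2\|e_k\|^2\le(1-\eta/2)\|e_k\|,\qquad\|w_{k+1}-w_k\|\le C\eta\|e_k\| .
\]
The total later displacement is thus at most $2C\|e_k\|$. So there is a smaller neighborhood of $\hw(\alpha)$, independent of $\eta$, from which the iterates stay in the ball and converge linearly to $\cM$. The flow enters this neighborhood in finite time. Euler's method converges uniformly on bounded time intervals, so the iterates enter it too when $\eta$ is small.
\end{proof}

\subsection{Finite-Time Bounds for SGN}
The next theorem uses neither smoothness nor regularity of $y$. Stationarity is measured by the Goldstein set $\partial_rF_\gamma(\theta)=\operatorname{conv}\{\nabla F_\gamma(z):\|z-\theta\|\le r\}$.

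\begin{theorem}[Finite-time bounds for SGN]\label{thm:sgn}
Let Assumption~\ref{as:hom} hold and let $|y_i|\le1$. For $\gamma,\varepsilon>0$, $\delta\in(0,1)$ and any $\theta_0$, define
\[
R^2=\frac{2(F_\gamma(\theta_0)+\varepsilon)}\gamma,\qquad \Lip=\max_{i\in[n]}\sup_{\|z\|\le2R}\|\nabla\varphi(x_i;z)\|,\qquad M=2R\,\Lip^2+\Lip+3\gamma R .
\]
Let $T=K\beta^2$, and suppose that $\beta\le\dfrac{\delta\varepsilon\gamma}{10M^2(1+T)}$. Then $T\le\log(1/\alpha)\le2T$. For every batch size, with probability at least $1-\delta$, the rescaled iterates $\theta_k=w_k/a_k$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $F_\gamma(\theta_k)\le F_\gamma(\theta_0)+\varepsilon$ for all $k\le K$. This includes the output $w_K=\theta_K$.
\item Let $\ell=\lceil\beta^{-1}\log(1/\beta)\rceil$ and $r=2\beta\log(1/\beta)M/\gamma$. There are $g_k\in\partial_rF_\gamma(\theta_k)$ with
\[
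\frac1K\sum_{k=\ell}^{K-1}\|g_k\|_{H_k^{-1}}^2\le\frac{4F_\gamma(\theta_0)+5\varepsilon}{T},\qquad\text{where }\gamma I\preceq H_k\preceq(\gamma+\Lip^2)I .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sgn}. The number of steps can be taken to be $K=\cO\big(M^4(1+T)^3/(\delta\varepsilon\gamma)^2\big)$.

\begin{remark}[Deep ReLU networks]
Suppose that the last layer of $\bar w$ is zero and that its last hidden features have rank $n$. Start \eqref{eq:sgn} after one undamped full-batch step of size $\alpha^L$ from $\alpha\bar w$, so that $\theta_0=\bar w+J(\bar w)^+y$. This step changes only the last layer, in which $f$ is linear, so $f(\theta_0)=y$. With $\varepsilon=\gamma\|\theta_0\|^2/2$, Theorem~\ref{thm:sgn} gives
\[
\er(w_K)\le\gamma\|\theta_0\|^2,\qquad\|w_K\|^2\le2\|\theta_0\|^2,\qquad\frac1K\sum_{k=\ell}^{K-1}\|g_k\|^2_{H_k^{-1}}\le\frac{9\gamma\|\theta_0\|^2}{\log(1/\alpha)} .
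\]
So the training error is $\cO(\gamma)$ at every scale. For small $\alpha$, most rescaled iterates are also nearly stationary for $F_\gamma$ with respect to all layers.
\end{remark}

\section{Generalization via Norm Minimization}\label{sec:gen}
\subsection{Global Optimality in Two-Layer Models}
Let $\varphi(x;w)=\sum_{j=1}^m\psi(x;v_j)$, where $w=(v_1,\dots,v_m)$ and $v_j\in\bR^D$. We assume that the neuron $\psi$ satisfies Assumptions~\ref{as:hom} and~\ref{as:smooth} with $L=2$, and write $\Psi(v)=(\psi(x_i;v))_{i\in[n]}$.

A finite positive measure $\nu$ on the unit sphere has output $f_\nu=\int\Psi\,d\nu$ and mass $|\nu|$. The network $w$ corresponds to $\nu=\sum_j\|v_j\|^2\delta_{v_j/\|v_j\|}$, which has mass $\|w\|^2$. The least mass needed to represent a function is its variation norm \citep{bach2017}. Define
\[
V_0=\inf_{\nu:\,f_\nu=y}\frac{|\nu|}2,\qquad V_\gamma=\inf_\nu\Big\{\frac{\|f_\nu-y\|^2}{2n\gamma}+\frac{|\nu|}2\Big\}\quad(\gamma>0).
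\]
Put $\cE_\gamma=F_\gamma/\gamma$ for $\gamma>0$, and $\cE_0=\frac12\|\cdot\|^2$ on $\cM$. Then $\cE_\gamma\ge V_\gamma$ at every width. We write $\hw_0(\alpha)=\hw(\alpha)$.

Matrix factorization is the case $\psi(A;v)=v^\top Av$, where the inputs are symmetric matrices. Here $\varphi(A;U)=\langle A,UU^\top\rangle$ with $U\in\bR^{D\times m}$.

\begin{theorem}[Nuclear norm minimization]\label{thm:matrix}
Let the initialization $\bar U$ have rank $D$, and let $Z_\gamma(\alpha)=UU^\top$ for $U=\hw_\gamma(\alpha)$.
\begin{enumerate}[label=(\roman*)]
\item Let $A_1,\dots,A_n$ be linearly independent with $\langle A_i,\bar U\bar U^\top\rangle=0$, and let $y$ be regular. As $\alpha\to0$, the matrix $Z_0(\alpha)$ converges to a solution of
\[
\min\big\{\|Z\|_*:\ Z\succeq0,\ \langle A_i,Z\rangle=y_i\text{ for all }i\big\},
\]
and its nuclear norm exceeds the minimum by $\cO(1/\log(1/\alpha))$.
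\item For arbitrary $A_i$, $y$ and $\gamma>0$, the matrices $Z_\gamma(\alpha)$ are bounded. Each accumulation point as $\alpha\to0$ minimizes $\frac1{2n}\sum_i(\langle A_i,Z\rangle-y_i)^2+\frac\gamma2\|Z\|_*$ over $Z\succeq0$.
\end{enumerate}
\end{theorem}

\begin{remark}[The nuclear norm conjecture]\label{rem:rect}
Part (i) is the conclusion that \citet{gunasekar2017} conjectured for gradient flow. No commutativity, incoherence or isometry condition is imposed. For the general factorization $X=PQ^\top$ with measurements $\langle C_i,X\rangle$, take
\[
U=\begin{pmatrix}P\\Q\end{pmatrix},\qquad A_i=\frac12\begin{pmatrix}0&C_i\\C_i^\top&0\end{pmatrix},\qquad\bar U=I .
\]
The initial output then vanishes automatically. The least trace of a matrix $Z\succeq0$ with off-diagonal block $X$ is $2\|X\|_*$. So, for any linearly independent $C_i$ and almost every $y$, \eqref{eq:gn} from vanishing initialization finds an interpolant of minimum nuclear norm. Likewise, \eqref{eq:lm} solves least squares with the penalty $\gamma\|X\|_*$.
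\end{remark}

For general neurons we let the width grow. Initialize at $\bar w=m^{-1/2}(\bar v_1,\dots,\bar v_m)$. We assume that, as $m\to\infty$, the empirical law of the $\bar v_j$ converges weakly to a law $\pi$ with full support in $\bR^D$, and that its second moment converges to the finite second moment of $\pi$. This holds almost surely for independent Gaussian vectors.

\begin{theorem}[Variation norm minimization]\label{thm:wide}
Let $\gamma\ge0$. If $\gamma=0$, assume also that $f(\bar w)=0$ and that the functions $\psi(x_i;\cdot)$ are linearly independent. Then, for all $y$ outside a semialgebraic set of dimension less than $n$,
\[
\lim_{m\to\infty,\ \alpha\to0}\cE_\gamma\big(\hw_\gamma(\alpha)\big)=V_\gamma .
\]
The limit is joint: no relation between $m$ and $\alpha$ is required.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:gen}. In each case the rescaled flow carries a multiplier in $\bR^n$, and we first prove that it converges. If its limit were not dual feasible, some neurons would grow exponentially, contradicting the bound on the norm. For general neurons, this last step follows the escape argument of \citet{chizat2018,chizat2020}.

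\subsection{Risk Bounds}
\begin{corollary}[Low-rank regression]\label{cor:lowrank}
Let $X^\star\in\bR^{d\times d}$ have rank at most $r$. Let $y_i=\langle C_i,X^\star\rangle+\sigma\xi_i$, where $\sigma>0$ and all $\xi_i$ and all entries of the $C_i$ are independent standard Gaussians. Let $X_\gamma(\alpha)$ be the matrix trained as in Remark~\ref{rem:rect}. There are universal constants $C_0,C,c>0$ such that, if $Crd\le n\le d^2$, the following hold with probability at least $1-Ce^{-cd}$:
\begin{enumerate}[label=(\roman*)]
\item for $\gamma=C_0\sigma\sqrt{d/n}$, we have $\limsup_{\alpha\to0}\|X_\gamma(\alpha)-X^\star\|_F^2\le C\sigma^2rd/n$;
\item without damping, $\lim_{\sigma\to0}\lim_{\alpha\to0}X_0(\alpha)=X^\star$.
\end{enumerate}
In contrast, for every $\sigma>0$, the kernel limit $X_\infty=\lim_{\alpha\to\infty}X_0(\alpha)$ satisfies
\[
\bE\|X_\infty-X^\star\|_F^2\ge(1-n/d^2)\|X^\star\|_F^2 .
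\]
\end{corollary}
Here $\|X-X^\star\|_F^2$ is twice the excess risk, and the rate in (i) is minimax optimal \citep{candes2011}.

For the second bound, take the squared ReLU neuron $\psi(x;(u,u'))=(u^\top x)_+^2-(u'^\top x)_+^2$. Let the samples be i.i.d.\ with $\|x\|\le1$ and $|y|\le1$, and suppose that the label has a density given $x$. Write $\cR(g)=\frac12\bE(g(x)-y)^2$.

\begin{corollary}[Dimension-free excess risk]\label{cor:wide}
Suppose that the regression function is $g^\star(x)=\int\psi(x;v)\,d\nu^\star(v)$. Run \eqref{eq:lm} with $\gamma=32/\sqrt n$, and let $\widehat g$ be the trained predictor clipped to $[-1,1]$. With probability at least $1-\delta$, for all sufficiently large $m$ and sufficiently small $\alpha$ (depending on the sample),
\[
\cR(\widehat g)-\cR(g^\star)\le\frac{16|\nu^\star|+17+2\sqrt{2\log(2n/\delta)}}{\sqrt n}.
\]
\end{corollary}
The algorithm does not use $|\nu^\star|$. The bound involves neither the dimension nor the spectrum of a kernel.

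\section{Conclusions}
On smooth homogeneous networks, Gauss--Newton preconditioning turns a small initialization into norm minimization, and scheduled damping into weight decay. This yields global convergence, an exact description of the selected interpolant at every scale, and risk bounds that the kernel limit can fail to meet.

The results have three limitations. First, the step size in Theorem~\ref{thm:main}(v) and the thresholds on $m$ and $\alpha$ in Section~\ref{sec:gen} are not quantified, and the constants in the $\cO(1/\log(1/\alpha))$ rates depend on the instance. Second, beyond two-layer models we obtain stationarity of the norm and not its global minimality. Third, the exact ReLU is covered by Theorem~\ref{thm:sgn} but not by the undamped theory.

\appendix
\section{Semialgebraic Tools}\label{app:tools}
We use four standard facts, in which all sets and maps are semialgebraic. For the first three see \citet{bochnak1998}. The fourth is Theorem~3.1 of \citet{bolte2007}, applied to $E$ plus the indicator of $\mathcal N$.
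\begin{enumerate}[label=(S\arabic*)]
\item The critical values of a $C^1$ map from a $C^1$ manifold to $\bR^n$ form a set of dimension less than $n$.
\item Every surjective map has a section. Every map is $C^2$ on each piece of some finite partition of its domain into $C^2$ manifolds.
\item A map from a set of dimension at most $n$ to $\bR^n$ has finite fibers over all points outside a set of dimension less than $n$.
\item Let $E$ be $C^1$, let $\mathcal N$ be a closed $C^1$ submanifold of $\bR^p$, and let $\bar\theta$ be a critical point of $E|_{\mathcal N}$. Then $|E-E(\bar\theta)|^\vartheta\le C\|\grad_{\mathcal N}E\|$ on $\mathcal N$ near $\bar\theta$, for some $C$ and some $\vartheta\in[\frac12,1)$.
\end{enumerate}

\begin{lemma}[\L{}ojasiewicz's argument]\label{lem:loj}
Let $E\ge0$ and $\mathcal N$ be as in (S4). Let $\theta:[0,\infty)\to\mathcal N$ be a bounded $C^1$ curve with $(E\circ\theta)'\le-\|\theta'\|^2$ and $\|\grad_{\mathcal N}E(\theta)\|\le C\|\theta'\|$. Then $\theta$ converges to a critical point $\bar\theta$, and $E(\theta(s))-E(\bar\theta)=\cO(1/s)$.
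\end{lemma}
\begin{proof}
Since $\int\|\theta'\|^2<\infty$, there are $s_j\to\infty$ such that $\theta(s_j)$ converges to a critical point $\bar\theta$. The gap $e(s)=E(\theta(s))-E(\bar\theta)$ decreases to zero. If it vanishes at a finite time, then $\theta$ is eventually constant. Otherwise, (S4) gives $-(e^{1-\vartheta})'\ge c\|\theta'\|$ while $\theta$ stays in a fixed ball around $\bar\theta$. The length traveled in the ball after $s_j$ is thus at most $e(s_j)^{1-\vartheta}/c$, which tends to zero. So for large $j$ the curve never leaves the ball, and it converges to $\bar\theta$. Eventually $e'\le-c'e^{2\vartheta}\le-c'e^2$, which gives the rate.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:sgn}
\begin{proof}[Proof of Theorem~\ref{thm:sgn}]
Write $F=F_\gamma$ and $\Lambda=M^2/\gamma$, so that $\beta\le\delta\varepsilon/(10\Lambda(1+T))$. Since $M\ge3\gamma R$ and $\varepsilon\le\gamma R^2/2$, we have
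\begin{equation}\label{eq:small}
\beta\le1/180,\qquad\beta M/\gamma\le R .
\end{equation}
In particular, $\log(1/\alpha)=-K\log(1-h)\in[T,2T]$.

\textbf{The rescaled recursion.} Define
\begin{gather*}
\Delta_k=\theta_k-\theta_{k-1},\qquad z_k=\widetilde w_k/a_k=\theta_{k-1}+u_k\Delta_k,\qquad p_k=H_k\theta_k+\zeta_k,\\
Q_k=c_kG_{I_k}(z_k)+\gamma I,\qquad \widehat g_k=\nabla\er_{I_k}(z_k)+\gamma z_k .
\end{gather*}
By homogeneity and \eqref{eq:id1}, $H_k=(1-\beta)H_{k-1}+\beta Q_k$ and $\zeta_k=(1-\beta)\zeta_{k-1}+\beta(\widehat g_k-Q_kz_k)$. Since $a_{k-1}=(1-h)a_k$, it follows that
\begin{equation}\label{eq:rec}
\Delta_k=-hH_{k-1}^{-1}p_{k-1},\qquad p_k=b\,p_{k-1}+\beta q_k,
\end{equation}
where $b=(1-\beta)(1-h)$, $q_k=\widehat g_k+(1-u_k)Q_k\Delta_k$ and $p_0=\gamma\theta_0$.

Let $\kappa$ be the first $k$ with $\|\theta_k\|>R$, or $K$ if there is none. Note that $\|\theta_0\|\le R$, so $\|p_0\|\le M$. Suppose that $k\le\kappa$ and $\|p_{k-1}\|\le M$. Since $H_{k-1}\succeq\gamma I$, we get $\|\Delta_k\|\le hM/\gamma\le R$, and so $\|z_k\|\le2R$. Euler's identity gives $|\varphi(x_i;z_k)|\le R\,\Lip$. Therefore
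\[
\|\widehat g_k\|\le\Lip(R\,\Lip+1)+2\gamma R,\qquad\|Q_k\|\le\Lip^2+\gamma .
\]
Hence $\|q_k\|\le M$ and $\|p_k\|\le M$. By induction these bounds hold for all $k\le\kappa$.

\textbf{Drift analysis.} Let $E_k=\|p_k\|^2_{H_k^{-1}}$. An energy of this form was used for Adam by \citet{barakat2021}. From $H_k\succeq(1-\beta)H_{k-1}$ and \eqref{eq:rec}, for $k\le\kappa$,
\[
E_k\le\frac{\|bp_{k-1}+\beta q_k\|^2_{H_{k-1}^{-1}}}{1-\beta}\le(1-\beta)E_{k-1}-\frac{2\beta(1-h)}h\,q_k^\top\Delta_k+2\beta^2\Lambda .
\]
Also $q_k^\top\Delta_k\ge\widehat g_k^\top\Delta_k$, because $Q_k\succeq0$. Sum over $k$, using $E_0\le\Lambda$, $h=\beta^2$ and $\frac12\le1-h\le1$. For $j\le\kappa$ this gives
\[
\sum_{k=1}^j\widehat g_k^\top\Delta_k\le\beta\Lambda(1+2T)-\frac h2\sum_{k<j}E_k\le\frac\varepsilon2-\frac h2\sum_{k<j}E_k .
\]
The vector $\Delta_k$ and the event $\{k\le\kappa\}$ are determined before $(I_k,u_k)$ is drawn. By the integral formula in Assumption~\ref{as:hom}, the conditional mean of $\widehat g_k^\top\Delta_k$ is $F(\theta_k)-F(\theta_{k-1})$. Hence
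\[
\xi_k=\mathbf 1_{\{k\le\kappa\}}\big(F(\theta_k)-F(\theta_{k-1})-\widehat g_k^\top\Delta_k\big)
\]
are martingale differences with variance at most $(h\Lambda)^2$. By Doob's inequality, their partial sums exceed $\varepsilon/2$ with probability at most $4T\beta^2\Lambda^2/\varepsilon^2\le\delta/2$. Outside this event,
\begin{equation}\label{eq:descent}
F(\theta_j)+\frac h2\sum_{k<j}E_k\le F(\theta_0)+\varepsilon\qquad\text{for all }j\le\kappa .
\end{equation}
At $j=\kappa$ this gives $\|\theta_\kappa\|\le R$, so $\kappa=K$. This proves (i) and the bounds on $H_k$.

\textbf{Stationarity.} For $k\ge\ell$, let the sums below run over $k-\ell<t\le k$, and put
\[
S=\beta\sum_tb^{k-t},\qquad g_k=\frac\beta S\sum_tb^{k-t}\nabla F(z_t),\qquad N_k=\beta\sum_tb^{k-t}\mathbf 1_{\{t\le\kappa\}}\big(\widehat g_t-\nabla F(z_t)\big).
\]
The summands of $N_k$ are martingale differences, so $\bE\|N_k\|^2\le\beta M^2$. By Markov's inequality, $K^{-1}\sum_{k=\ell}^{K-1}\|N_k\|^2\le2\beta M^2/\delta$ with probability at least $1-\delta/2$. We work on the intersection of the two good events.

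Each $z_t$ in the sum is within $\ell hM/\gamma\le r$ of $\theta_k$, so $g_k\in\partial_rF(\theta_k)$. Since $b^\ell\le\beta$ and $\beta\le1-b\le\beta(1+\beta)$, we have $1-2\beta\le S\le1$. By \eqref{eq:small}, $\|Q_t\Delta_t\|\le(M/R)(hM/\gamma)\le\beta M$. Unrolling \eqref{eq:rec} for $\ell$ steps gives
\[
p_k-g_k=b^\ell p_{k-\ell}+(S-1)g_k+\beta\sum_tb^{k-t}(1-u_t)Q_t\Delta_t+N_k .
\]
Thus $\|p_k-g_k\|\le4\beta M+\|N_k\|$, and
\[
\|g_k\|^2_{H_k^{-1}}\le2E_k+64\beta^2\Lambda+4\|N_k\|^2/\gamma .
\]
Average over $k$ and use \eqref{eq:descent} with $j=K$. The result is at most $4(F(\theta_0)+\varepsilon)/T+9\beta\Lambda/\delta$, and $9\beta\Lambda/\delta\le\varepsilon/T$.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}
Write $\nabla\Psi(v)\mu=\sum_i\mu_i\nabla\psi(x_i;v)$. The map $\nabla\Psi$ is globally Lipschitz, since it is locally Lipschitz and positively homogeneous of degree one. For $\gamma\ge0$, consider
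\begin{equation}\label{eq:auto}
\theta'=-\theta+J(\theta)^\top\mu,\qquad\mu=\big(\tfrac12J(\theta)J(\theta)^\top+n\gamma I\big)^{-1}y .
\end{equation}
For $\gamma=0$ and $\theta\in\cM$, this is \eqref{eq:norm-flow}. For $\gamma>0$, it is \eqref{eq:lm-theta} with $\alpha=0$, because $\nabla F_\gamma(\theta)=(\frac12G+\gamma I)\theta-J^\top y/n$. In both cases,
\begin{equation}\label{eq:diss}
(\cE_\gamma\circ\theta)'\le-\|\theta'\|^2 ,
\end{equation}
so $\theta$ is bounded on $s\ge0$.

\begin{lemma}[Dual certificate]\label{lem:dual}
Suppose that a solution of \eqref{eq:auto} satisfies $\theta'\to0$ and $\mu\to\mu_\infty$, and that $2\mu_\infty^\top\Psi(v)\le1$ for all unit vectors $v$. Then $\cE_\gamma(\theta(s))\to V_\gamma$.
\end{lemma}
\begin{proof}
Let $\cD(\mu)=\mu^\top y-n\gamma\|\mu\|^2/2$. Every measure satisfies $|\nu|/2\ge\mu_\infty^\top f_\nu$. For $\gamma>0$, also
\[
\frac{\|f_\nu-y\|^2}{2n\gamma}\ge\mu_\infty^\top(y-f_\nu)-\frac{n\gamma}2\|\mu_\infty\|^2 .
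\]
Hence $V_\gamma\ge\cD(\mu_\infty)$ for all $\gamma\ge0$. By Euler's identity, $\langle\theta,\theta'\rangle=2\mu^\top f-\|\theta\|^2$ and $\frac12J\theta'=y-f-n\gamma\mu$. Therefore
\[
\cE_\gamma(\theta)-\cD(\mu)=-\tfrac12\langle\theta,\theta'\rangle+\frac{\|J\theta'\|^2}{8n\gamma},
\]
where the last term is absent if $\gamma=0$. The right side tends to zero. So $\cE_\gamma(\theta)\to\cD(\mu_\infty)\le V_\gamma$, while $\cE_\gamma\ge V_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
The map $\nu\mapsto\int vv^\top d\nu$ is onto the positive semidefinite cone and sends mass to trace. So $V_0$ and $V_\gamma$ are the optimal values of the two stated problems, up to the factors $1/2$ and $1/\gamma$. We have $J(U)^\top\mu=2\sum_i\mu_iA_iU$. In case (i), linear independence and $\rank\bar U=D$ therefore give Assumption~\ref{as:init}.

Let $\theta$ be the curve of Theorem~\ref{thm:main} if $\gamma=0$, and the solution of \eqref{eq:auto} from $\bar U$ if $\gamma>0$. Then
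\begin{equation}\label{eq:linear}
\theta'=(S(s)-I)\theta,\qquad S(s)=2\sum_i\mu_i(s)A_i .
\end{equation}
Along the trajectory, both \eqref{eq:W} and \eqref{eq:linear} are linear matrix equations with continuous coefficients. Hence $\rank\theta(s)=D$ for all $s$. Apply Lemma~\ref{lem:loj} to $\cE_\gamma$, on $\cM$ if $\gamma=0$ and on $\bR^p$ otherwise. It shows that $\theta$ converges to an equilibrium. The multiplier is continuous there, because $y$ is regular or $\gamma>0$. So $\theta'\to0$, $\mu\to\mu_\infty$ and $S\to S_\infty$.

We claim that $S_\infty\preceq I$. Otherwise, let $P$ project onto the eigenspaces of $S_\infty-I$ with positive eigenvalues, and let $b>0$ be the least of these eigenvalues. Choose $s_0$ such that $\|S(s)-S_\infty\|\le b/4$ for $s\ge s_0$. Since $\theta(s_0)$ has rank $D$, there is $\xi\in\bR^m$ such that $z(s)=\theta(s)\xi$ satisfies $z(s_0)=Pz(s_0)\ne0$. Put $q=\|Pz\|^2-\|z-Pz\|^2$. We have $(2P-I)(S_\infty-I)\succeq bP$, and $\|z\|^2\le2\|Pz\|^2$ whenever $q\ge0$. So, while $q\ge0$,
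\[
q'=2z^\top(2P-I)(S-I)z\ge2b\|Pz\|^2-\tfrac b2\|z\|^2\ge b\|Pz\|^2\ge bq .
\]
Since $q(s_0)>0$, it follows that $q\to\infty$. This contradicts the boundedness of $\theta$ and proves the claim.

As $2\mu_\infty^\top\Psi(v)=v^\top S_\infty v$, Lemma~\ref{lem:dual} gives $\cE_\gamma(\theta(s))\to V_\gamma$. Together with Theorem~\ref{thm:main}(iv), this proves (i). For (ii), let $\theta^\alpha$ solve \eqref{eq:lm-theta}. The energy decreases along $\theta^\alpha$, which gives boundedness. For fixed $s$, we have $\theta^\alpha(s)\to\theta(s)$ as $\alpha\to0$, so $\limsup_{\alpha\to0}\cE_\gamma(\hw_\gamma(\alpha))\le\cE_\gamma(\theta(s))$. Now let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
\textbf{A common space for all widths.} By Skorokhod's theorem and the convergence of second moments, there are random vectors $\bar\theta_m\to\bar\theta$ in one space $\mathcal H=L^2(\mathbb P;\bR^D)$, whose laws are the empirical initial laws and $\pi$. On $\mathcal H$ define $f(\theta)=\bE\Psi(\theta)$. This map is homogeneous of degree two and has a Lipschitz derivative $J$, with $J(\theta)^\top\mu=\nabla\Psi(\theta)\mu$.

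Let $\nu_\theta$ be the image of $\|\theta(\omega)\|^2\,d\mathbb P(\omega)$ on the unit sphere. Then
\[
\|\theta\|^2_{\mathcal H}=|\nu_\theta|,\qquad f(\theta)=f_{\nu_\theta},\qquad J(\theta)J(\theta)^\top=\Sigma(\nu_\theta),\quad\text{where }\Sigma(\nu):=\int\nabla\Psi^\top\nabla\Psi\,d\nu .
\]
Represent a trajectory of width $m$ by the random vector that equals $\sqrt m\,v_j$ on $\{\bar\theta_m=\bar v_j\}$. This preserves the norm, $f$ and $JJ^\top$. It therefore maps solutions of \eqref{eq:W} and \eqref{eq:lm-theta} to solutions in $\mathcal H$. Proposition~\ref{prop:lm}, inequality \eqref{eq:diss} and Lemma~\ref{lem:dual} hold in $\mathcal H$ with the same proofs.

By Carath\'eodory's theorem and homogeneity, every $\nu$ satisfies
\begin{equation}\label{eq:cara}
f_\nu=\sum_{j=1}^{n+1}\Psi(v_j),\qquad\text{with each $v_j$ zero or a positive multiple of a point of $\operatorname{supp}\nu$.}
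\end{equation}

\textbf{The exceptional labels.} Define the semialgebraic set
\[
\Gamma=\Big\{(z,\mu)\in\bR^{2n}:\ \exists\,v_1,\dots,v_{n+1}\text{ with }z=\sum_j\Psi(v_j)\text{ and }\nabla\Psi(v_j)\mu=v_j\text{ for all }j\Big\}.
\]
We claim that $\dim\Gamma\le n$. By (S2), we can partition $\Gamma$ into finitely many manifolds on which the $v_j$ are $C^2$ functions of $(z,\mu)$. On each piece, Euler's identity gives $\sum_j\|v_j\|^2=2\mu^\top z$. The differential of the left side is $2\sum_jv_j^\top dv_j=2\mu^\top dz$. Hence $z^\top d\mu=0$, and so $\sum_idz_i\wedge d\mu_i=0$. Each tangent space is thus isotropic for the standard symplectic form of $\bR^{2n}$, and has dimension at most $n$.

By (S3), for $y$ outside a set of dimension less than $n$, the set
\[
\Gamma_y=\{\mu:(y-n\gamma\mu,\mu)\in\Gamma\}
\]
is finite. If $\gamma=0$, we also require $y$ to be regular for the network of width $n+1$. By (S1), this removes another set of dimension less than $n$.

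\textbf{Existence when $\gamma=0$.} Suppose that $f_\nu=y$ and $\Sigma(\nu)u=0$ for some $u\ne0$. Then $\nabla\Psi(v)u=0$ on $\operatorname{supp}\nu$, so \eqref{eq:cara} makes $y$ a critical value at width $n+1$, which we excluded. Hence $y$ is regular at every width. The measures with $f_\nu=y$ and $|\nu|\le R^2$ form a weakly compact set, so \eqref{eq:cond} also holds in $\mathcal H$.

Full support and linear independence give $\Sigma(\nu_{\bar\theta})\succ0$, and $f(\bar\theta)=0$ by continuity. Thus Assumption~\ref{as:init} holds for $\bar\theta$ and for all large $m$. The first three steps in the proof of Theorem~\ref{thm:main} use finite dimension only to obtain \eqref{eq:cond}. They therefore give a global solution of \eqref{eq:W} from $\bar\theta$, and a solution $\theta(s)$ of \eqref{eq:auto}. For $\gamma>0$, let $\theta(s)$ be the solution of \eqref{eq:auto} from $\bar\theta$.

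\textbf{The multiplier converges.} For $s\ge0$, both $\theta$ and the inverse matrix in \eqref{eq:auto} are bounded. So $\mu$ is bounded and $\theta'$ is Lipschitz in $s$. By \eqref{eq:diss}, $\theta'$ is square integrable, and hence $\theta'\to0$.

Let $\bar\mu$ be a limit point of $\mu(s)$, and pass to a subsequence along which $\nu_{\theta(s)}\to\bar\nu$ weakly. We have
\[
\|\theta'\|^2_{\mathcal H}=\int\|\nabla\Psi(v)\mu-v\|^2\,d\nu_\theta(v),\qquad\tfrac12J\theta'=y-f-n\gamma\mu .
\]
It follows that $\nabla\Psi(v)\bar\mu=v$ on $\operatorname{supp}\bar\nu$, and that $f_{\bar\nu}=y-n\gamma\bar\mu$. By \eqref{eq:cara}, $\bar\mu\in\Gamma_y$. The limit set of a bounded continuous curve is connected, and $\Gamma_y$ is finite. So $\mu(s)$ converges to some $\mu_\infty$.

\textbf{The limit is dual feasible.} Each neuron solves $v'=-v+\nabla\Psi(v)\mu(s)$, and it solves a similar equation along \eqref{eq:W}. These equations are globally Lipschitz in $v$, so their flow maps are homeomorphisms of $\bR^D$. Hence the law of $\theta(s)$ has full support for every $s$.

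On the unit sphere put $\chi_s(e)=2\mu(s)^\top\Psi(e)-1$, so that $\chi_s\to\chi_\infty$ in $C^1$. A nonzero neuron $v=\varrho e$ satisfies
\[
(\log\varrho)'=\chi_s(e),\qquad e'=\tfrac12\grad\chi_s(e).
\]
Suppose that $\max\chi_\infty>0$. By (S1), choose $c\in(0,\max\chi_\infty)$ that is not a critical value of $\chi_\infty$. For all $s$ beyond some $s_0$, we have $|\chi_s-\chi_\infty|\le c/2$ everywhere, and $\langle\grad\chi_s,\grad\chi_\infty\rangle>0$ on the compact set $\{\chi_\infty=c\}$. A neuron whose direction lies in $\{\chi_\infty>c\}$ at time $s_0$ therefore stays there, and its norm grows at least as $e^{c(s-s_0)/2}$. Such neurons have positive probability, which contradicts boundedness in $\mathcal H$. Hence $\chi_\infty\le0$, and Lemma~\ref{lem:dual} gives $\cE_\gamma(\theta(s))\to V_\gamma$.

\textbf{Finite width.} Given $\varepsilon>0$, fix $s_1$ with $\cE_\gamma(\theta(s_1))<V_\gamma+\varepsilon$. Apply continuous dependence to \eqref{eq:W} on $[0,e^{2s_1}]$ if $\gamma=0$, and to \eqref{eq:lm-theta} on $[0,s_1]$ if $\gamma>0$. For all large $m$ and small $\alpha$, the rescaled trajectory of width $m$ then has energy below $V_\gamma+\varepsilon$ at time $s_1$. The energy cannot increase between $s_1$ and $\log(1/\alpha)$. Hence $V_\gamma\le\cE_\gamma(\hw_\gamma(\alpha))<V_\gamma+\varepsilon$.
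\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowrank}]
We use Lemma~1.1 and Theorems~2.3 and~2.4 of \citet{candes2011}, applied to the data divided by $\sqrt n$. With the stated probability, they give two facts. Every minimizer of $\frac1{2n}\sum_i(\langle C_i,X\rangle-y_i)^2+\gamma\|X\|_*$ satisfies $\|X-X^\star\|_F^2\le C'r\gamma^2$. Moreover, $X^\star$ is the only interpolant of minimum nuclear norm for the noiseless labels. The first fact and Theorem~\ref{thm:matrix}(ii) prove (i).

The $C_i$ are almost surely linearly independent. By Fubini's theorem, the set of $\sigma>0$ for which $y$ is not regular is almost surely null. It is semialgebraic, so it is finite. For every other $\sigma$, Theorem~\ref{thm:matrix}(i) shows that $\lim_{\alpha\to0}X_0(\alpha)$ is an interpolant of minimum nuclear norm. Its norm is at most $\|X^\star\|_*+\sigma\|\Xi\|_*$, where $\Xi$ is any matrix with $\langle C_i,\Xi\rangle=\xi_i$. So every accumulation point as $\sigma\to0$ fits the noiseless labels and has norm at most $\|X^\star\|_*$. By the second fact it equals $X^\star$, which proves (ii).

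By Theorem~\ref{thm:main}(iii), $X_\infty$ lies in the span of the $C_i$. This span is a uniformly random subspace of dimension $n$, whose expected squared distance from $X^\star$ is $(1-n/d^2)\|X^\star\|_F^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wide}]
The map $t\mapsto(t)_+^2$ is $2$-Lipschitz on $[-1,1]$. By the contraction inequality, the networks with $\|w\|^2\le N$, of all widths, have Rademacher complexity at most $4N/\sqrt n$. The clipped loss is $2$-Lipschitz, takes values in $[0,2]$, and is at most the unclipped loss. Apply the Rademacher bound \citep[Theorem~3.3]{mohri2018} for each $N\in[n]$. With probability at least $1-\delta/2$, every network with $\|w\|^2\le n$ then has clipped risk at most
\[
\er(w)+\frac{16(\|w\|^2+1)+\sqrt{2\log(2n/\delta)}}{\sqrt n}=F_\gamma(w)+\frac{16+\sqrt{2\log(2n/\delta)}}{\sqrt n}.
\]
Almost surely, $y$ avoids the exceptional set of Theorem~\ref{thm:wide}. So $F_\gamma(\hw_\gamma(\alpha))\le\gamma V_\gamma+1/\sqrt n$ for large $m$ and small $\alpha$. Taking $\nu=0$ gives $\gamma V_\gamma\le\frac12$, and hence $\|\hw_\gamma(\alpha)\|^2\le n$. Taking $\nu=\nu^\star$ and using Hoeffding's inequality gives, with probability at least $1-\delta/2$,
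\[
\gamma V_\gamma\le\cR(g^\star)+\frac{16|\nu^\star|+\sqrt{2\log(2/\delta)}}{\sqrt n}.
\]
Combining these bounds completes the proof.
\end{proof}

\end{document}
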